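\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\numberwithin{equation}{section}
\def\kk{\mathbb{K}}
\def\NN{\mathbb{N}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\Oc{\mathcal{O}}
\def\Cc{\mathcal{C}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}
\def\eps{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\SL}{SL}

\begin{document}
\title[Singularity of random Toeplitz matrices]{A stretched exponential
bound for the singularity of discrete random Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
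We prove that an $n\times n$ Toeplitz, Hankel or symmetric Toeplitz
matrix with independent, identically distributed, non-constant
parameters is singular with probability $O(\exp(-cn^{1/9}))$, provided
that the parameters lie in a finitely generated subring of
$\mathbb{C}$. This covers all integer-valued laws and all finitely
supported laws. The bound comes from a theorem modulo odd primes
$p\le\exp(cn^{1/9})$. If the diagonals of a Toeplitz matrix over
$\mathbb{F}_p$ are independent, and take no value with probability
above a fixed $\rho<1$, then the degrees of the generators of its
syzygy module follow a universal law, up to an error
$O(\exp(-cn/\ln^8p))$.
\end{abstract}

\maketitle

\section{Introduction}
A Toeplitz matrix of size $n$ has only $2n-1$ parameters, and this
structure leads to superfast solvers. Khalil, Mourrain and Schatzman
\cite{KMS} derive one from the module of syzygies of three polynomials.
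Their method rests on the fact that this module has two generators of
the same degree $n$ when the matrix is invertible. One may ask how often
this happens, for instance when the diagonals are random signs. Since
the determinant has degree $n$ and each parameter takes two values, the
usual genericity estimates give no information.

For unstructured sign matrices the singularity probability is well
understood \cite{Kom,KKS,Tik,HSW}. For symmetric ones, a polynomial
bound \cite{CTV} was followed by a stretched exponential bound
\cite{Ver} and then by an exponential one \cite{CJMS}. These proofs use
the many new random variables brought by each row, whereas a row of a
Toeplitz matrix brings only one.

Much less is known in the Toeplitz case. For uniform entries in
$\mathbb{F}_q$ the law of the rank is known exactly, and the matrix is
singular with probability $1/q$ \cite{Day,KL}. Reduction modulo $2$ thus
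gives the bound $1/2$ for uniform entries in $\{0,1\}\subset\mathbb{Z}$.
The limiting spectral law of symmetric Toeplitz matrices has a density
\cite{SV}, so that their corank is $o(n)$. We know of no published bound
that tends to zero for Toeplitz matrices with Bernoulli entries.

We prove here the bound $C\exp(-cn^{1/9})$ for Toeplitz, Hankel and
symmetric Toeplitz matrices whose parameters are independent copies of a
non-constant variable with values in a finitely generated subring of
$\mathbb{C}$ (Theorem \ref{thm:char0}). As the bound is summable, almost
surely only finitely many leading sections of the infinite matrix are
singular. We obtain it by finding the law of the degrees of the syzygy
generators modulo an odd prime $p\le\exp(cn^{1/9})$, for independent
diagonals whose atoms are bounded away from $1$ (Theorem
\ref{thm:modp}). The range of $p$ is the main difficulty. Reduction
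modulo $p$ cannot give a better bound than about $1/p$, so an argument
that loses powers of $p$ yields at best a power of $n$. Ours loses only
powers of $\ln p$.

We replace the syzygy module by a lattice over $\mathbb{F}_p[x]$, which
performs a random walk as the diagonals are revealed. The analogous walk
on real lattices was studied by Simmons and Weiss \cite{SW}, and
B\'enard, He and Zhang \cite{BHZ} proved that it equidistributes
exponentially fast. From \cite{BHZ} we take the plan of showing that the
walk has almost full dimension and concluding by a variance estimate.
Proposition \ref{prop:slice} is an entropy version of the multislicing
of B\'enard and He \cite{BH}, written with component measures in the
manner of \cite{Hoc}. Those works rely on Bourgain's projection theorem.
Two other devices take its place here and give the uniformity in $p$.
First, most diagonals are inserted in the lattice before their turn, so
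that they supply randomness at small scales. Second, an entropy estimate
for four projections is propagated to all projections defined over
$\mathbb{F}_p$ by ruler constructions of length $O(\ln p)$. Such
constructions go back to von Staudt; see \cite{KY} for another use of
them with entropy, and \cite{Buk} for a similar use of binary expansions
in sums of dilates.

Throughout, $p$ is an odd prime, $\kk=\mathbb{F}_p$ and $L=\ln p>1$. The
logarithm $\log$, the entropy $H$ and the Kullback--Leibler divergence
$D$ are taken in base $p$, and we use their standard properties
\cite{CT}. We fix $\rho\in[1/2,1)$. Unless stated otherwise,
$c,C,C_0,\dots$ are positive constants that depend only on $\rho$. We
write $y_+=\max(y,0)$.

\section{Syzygies and random Toeplitz matrices}
Given a sequence $(t_i)_{i\in\mathbb{Z}}$, let
$$T_n=(t_{i-j})_{0\le i,j<n},\qquad
T_n^{\rm sym}=(t_{|i-j|})_{0\le i,j<n}.$$
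Reversing the columns of $T_n$ gives the general Hankel matrix, which
therefore needs no separate treatment.

\begin{prob}
Estimate the probability that $T_n$ or $T_n^{\rm sym}$ is singular when
the $t_i$ are independent.
\end{prob}

Put $\tilde T(x)=\sum_{i=0}^{n-1}t_ix^i+\sum_{i=1}^{n-1}t_{-i}x^{2n-i}$.
The next statement is proved in \cite{KMS} for $h=0$, and the same
argument gives the general case.

\begin{prop}
If $h=\dim\ker T_n$, then a $\mu$-basis of the module of syzygies of
$(\tilde T,x^n,x^{2n}-1)$ has degrees $n-h$ and $n+h$.
\end{prop}
\begin{proof}
The degrees are $\mu$ and $2n-\mu$ with $\mu\le n$, and the syzygies of
degree $<n$ form a space of dimension $n-\mu$ \cite{CSC}. By
\cite[\S2.2]{KMS}, this space is the kernel of a block matrix
$$\begin{pmatrix}M_0&0&-I\\M_1&I&0\\M_2&0&I\end{pmatrix}
\quad\text{with }M_0+M_2=T_n,$$
so that it has dimension $h$.
\end{proof}

\begin{defn}
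A random element of $\kk$ is \emph{balanced} if it takes each value with
probability at most $\rho$. We denote by $\pi_p$ the law on $\NN$ given
by
$$\pi_p(0)=1-1/p,\qquad \pi_p(h)=(p^2-1)\,p^{-2h-1}\quad(h\ge1).$$
\end{defn}

Our main results are the following.

\begin{thm}\label{thm:modp}
Let $p$ be an odd prime with $\ln p\le cn^{1/9}$, and let the $t_i$ be
independent balanced elements of $\mathbb{F}_p$, not necessarily with the
same law. Then, for every $\Hc\subset\NN$,
\begin{align*}
|\PP(\dim\ker T_n\in\Hc)-\pi_p(\Hc)|&\le C\exp(-cn/\ln^8p),\\
\PP(\det T_n^{\rm sym}=0)&\le 2/p+C\exp(-cn/\ln^8p).
\end{align*}
\end{thm}

\begin{thm}\label{thm:char0}
Let the $t_i$ be independent copies of a non-constant random variable
with values in a finitely generated subring of $\mathbb{C}$. There are
$c,C>0$, depending only on its law, such that each of $T_n$ and
$T_n^{\rm sym}$ is singular with probability at most $C\exp(-cn^{1/9})$.
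\end{thm}
\begin{proof}[Proof, assuming Theorem \ref{thm:modp}]
The ring is countable, so the law has two distinct atoms
$\alpha,\alpha'$. Adjoin $1/(\alpha-\alpha')$ to the ring, and let
$1-\rho$ be the smaller of the two masses. By the Nullstellensatz the
ring has a homomorphism to a number field, and its image is integral
outside finitely many primes. By the prime ideal theorem, for every large
$y$ this field has a prime ideal whose norm is a prime $p\in[y,2y]$. Thus
for large $n$ the ring maps to some $\mathbb{F}_p$ with
$\frac c2n^{1/9}\le\ln p\le cn^{1/9}$. Since $\alpha$ and $\alpha'$ have
distinct images, the images of the $t_i$ are balanced. A singular matrix
has a singular image, and Theorem \ref{thm:modp} applies.
\end{proof}

\begin{cor}
Under the assumptions of Theorem \ref{thm:char0}, almost surely $T_n$ and
$T_n^{\rm sym}$ are invertible for all large $n$. Moreover, for $n\ge2$,
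with probability at least $1-1/n$, every minor of $T_n$ on consecutive
rows and columns and of order at least $C\ln^9n$ is nonzero. Here $C$
depends on the law.
\end{cor}
\begin{proof}
The first assertion follows from the Borel--Cantelli lemma. For the
second, there are at most $n^3$ such minors, and Theorem \ref{thm:char0}
applies to each of them.
\end{proof}

\subsection{Lattices}
Let $F=\kk((z))$ and $\Oc=\kk[[z]]$, with valuation $\val$. The valuation
of a vector is the least valuation of its coordinates. Fix $x\in F$ of
valuation $-1$ and put $A=\kk[x]$, so that $F=\kk((1/x))=A\oplus z\Oc$.
Let $A_{<n}$ be the space of polynomials of degree $<n$ in $x$. We set
$$G=\SL_2(F),\quad G_0=\SL_2(\Oc),\quad d=\diag(z^{-1},z),\quad
u(\theta)=\begin{pmatrix}1&\theta\\0&1\end{pmatrix},$$
and we denote by $G_m$ the normal subgroup of $G_0$ formed by the matrices
congruent to $I$ modulo $z^m$. Notice that
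$u(\theta)d^n=d^nu(z^{2n}\theta)$.

A \emph{lattice} is a module $\Lambda=gA^2$ with $g\in G$. We use two
classical facts on the space $X=G/\SL_2(A)$ of lattices
\cite[II.1.6]{Ser}. It carries a $G$-invariant probability measure
$\vol$. Its $G_0$-orbits are those of the lattices
$x^{-h}A\times x^hA$, one for each $h\in\NN$. We call $h=h(\Lambda)$ the
\emph{height}. From these representatives we read
\begin{equation}\label{eq:count}
\dim_\kk(\Lambda\cap z^e\Oc^2)=(1-e+h)_++(1-e-h)_+
\qquad(e\in\mathbb{Z}).
\end{equation}
The lattice $u(\theta)A^2$ has height $0$ for every $\theta\in F$,
because $F=A+\Oc$. Taking $e=1$ in \eqref{eq:count} gives
\begin{equation}\label{eq:kernel}
h(d^nu(\theta)A^2)=\dim_\kk\{q\in A_{<n}:\ q\theta\in A+z^{n+1}\Oc\}.
\end{equation}

\begin{thm}\label{thm:walk}
Let $\Lambda$ be a lattice of height $0$, and let
$\xi=\sum_{i\ge2}a_iz^i$ have independent balanced digits $a_i$. If
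$n\ge CL^9$, then for every $\Hc\subset\NN$,
$$|\PP(h(d^nu(\xi)\Lambda)\in\Hc)-\pi_p(\Hc)|\le C\exp(-cn/L^8).$$
\end{thm}

This theorem is proved in Sections \ref{sec:heights}--\ref{sec:end}.

\begin{proof}[Proof of Theorem \ref{thm:modp}, assuming Theorem
\ref{thm:walk}]
For $T_n$, take $x=1/z$ and $\theta=\sum_{i\ge1}t_{i-n}z^i$. The
condition in \eqref{eq:kernel} says that the coefficients of
$z,\dots,z^n$ in $q\theta$ vanish. The matrix of this system is $T_n$
with its columns reversed. We condition on $t_{1-n}$ and apply Theorem
\ref{thm:walk} with $\Lambda=u(t_{1-n}z)A^2$.

For $T_n^{\rm sym}$, take $x=z+1/z$ and define a linear form by
$\mathcal{T}(z^i)=t_{|i|}$. Then $T_n^{\rm sym}$ is the matrix of the
form $\mathcal{T}(f(z)f'(1/z))$ on pairs $f,f'$ of polynomials of degree
$<n$ in $z$. Reversal of the coefficients preserves this form, so its two
eigenspaces are orthogonal. They are $z^kA_{<k+1}$ and
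$z^k(z-1/z)A_{<k}$ if $n=2k+1$, and $z^{k-1}(z\pm1)A_{<k}$ if $n=2k$. On
each of them the form reads $\mathcal{T}(wqq')$ with $q,q'\in A_{<n'}$,
where $n'\ge(n-1)/2$ and $w\in\{1,\,4-x^2,\,2\pm x\}$. It is enough to
show that each such form is degenerate with probability at most
$1/p+C\exp(-cn/L^8)$.

For $f\in F$, let $\res f$ be the constant term of $(z^{-1}-z)f$. Then
$$\mathcal{T}(wqq')=\res(qq'\theta),\qquad
\theta=\frac{w}{z^{-1}-z}\Big(t_0+2\sum_{i\ge1}t_iz^i\Big).$$
The form $\res$ vanishes on $A+z^2\Oc$, and does not vanish on elements
of valuation $1$. Hence $\res(fq')=0$ for all $q'\in A_{<n'}$ if and only
if $f\in A+z^{n'+1}\Oc$. By \eqref{eq:kernel}, our form has corank
$h(d^{n'}u(\theta)A^2)$.

As $p$ is odd, we can write $w/(z^{-1}-z)=bz^e\lambda^2$ with
$b\in\kk^*$, $|e|\le1$ and $\lambda\in1+z\Oc$. Then
$\theta=\theta_0+\lambda^2\xi$, where $\xi=\sum_{i\ge2}2bt_{i-e}z^i$ and
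$\theta_0$ depends only on $t_0,\dots,t_{1-e}$. The matrix
$g=\diag(\lambda,\lambda^{-1})\in G_0$ commutes with $d$, and
$u(\lambda^2\xi)=gu(\xi)g^{-1}$. So the corank is
$h(d^{n'}u(\xi)\Lambda)$ with $\Lambda=g^{-1}u(\theta_0)A^2$. We
condition on $\theta_0$ and apply Theorem \ref{thm:walk}.
\end{proof}

\section{Heights of lattices}\label{sec:heights}
We first show that large heights are rare along the walk.

\begin{prop}\label{prop:tail}
For $\Lambda,\xi$ as in Theorem \ref{thm:walk}, all $n\ge0$ and all
$j\ge1$,
$$\PP(h(d^nu(\xi)\Lambda)\ge j)\le\rho^{2j-2}/(1-\rho).$$
\end{prop}
\begin{proof}
If the height is at least $j$, there is a nonzero
$v=(v_1,v_2)\in\Lambda$ with $\val(v_1+\xi v_2)\ge n+j$ and
$e:=-\val v_2\le n-j$. We have $e\ge0$, since otherwise $v\in z\Oc^2$.
The matrix $d^{e+1}u(\xi)$ sends $v$ into $z\Oc^2$. The set of vectors of
$\Lambda$ with this property depends only on $\xi\bmod z^{2e+2}$. It is
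contained in a line, because the determinant of two of them lies in
$A\cap z^2\Oc=0$. Therefore $e$ and $\xi\bmod z^{2e+2}$ determine
$v_1/v_2$. The inequality $\val(\xi+v_1/v_2)\ge n+j+e$ then prescribes
the next $n+j-e-2$ digits of $\xi$. It remains to sum $\rho^{n+j-e-2}$
over $0\le e\le n-j$.
\end{proof}

\begin{prop}\label{prop:sphere}
Let $\Lambda\in X$ and let $g$ be Haar distributed in $G_0$. For
$1\le i\le j-h(\Lambda)$ we have $\PP(h(d^jg\Lambda)\ge i)=p^{1-2i}$.
Consequently, the law of $h$ under $\vol$ is $\pi_p$.
\end{prop}
\begin{proof}
By \eqref{eq:count}, every lattice $\Lambda'$ satisfies
$$(p-1)\mathbf{1}_{h(\Lambda')\ge i}=\sum_{v'\in\Lambda'\setminus0}
(\mathbf{1}_{\val v'\ge i}-p\,\mathbf{1}_{\val v'\ge i+1}).$$
A nonzero $v\in\Lambda$ has valuation $e\le h(\Lambda)<i+j$, and $gv$ is
uniform among the vectors of valuation $e$. Hence
$$\PP(\val(d^jgv)\ge i)=\frac{p^{1+e-i-j}}{p+1}\,\mathbf{1}_{e\ge i-j},$$
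and the same formula holds with $i+1$ in place of $i$. For
$\Lambda'=d^jg\Lambda$, the expected contribution of $v$ to the sum is
thus $p^{1-2j}/(p+1)$ if $e=i-j$, and $0$ otherwise. By \eqref{eq:count},
$\Lambda$ has $(p^2-1)p^{2j-2i}$ vectors of valuation $i-j$. This proves
the formula. Integrating over $\Lambda$, using invariance and letting
$j\to\infty$, we get $\vol(h\ge i)=p^{1-2i}$.
\end{proof}

We deduce that $2r$ random digits equidistribute the height, except from
a set of starting points of small volume.

\begin{cor}\label{cor:exceptional}
Let $r\ge1$, let $\xi'=\sum_{0\le i<2r}a'_iz^i$ have independent balanced
digits, and let $\Hc\subset\NN$. There is a $G_{2r}$-invariant set
$S\subset X$ with $\vol(S)\le\rho^{r/2}$ such that
$$|\PP(h(d^ru(\xi')\Lambda)\in\Hc)-\pi_p(\Hc)|\le2\rho^{r/4}
\qquad\text{for all }\Lambda\notin S.$$
\end{cor}
\begin{proof}
Let $\psi=\mathbf{1}_{h\in\Hc}-\pi_p(\Hc)$ and $j\ge1$. If
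$h(\Lambda)\le j/2$, Proposition \ref{prop:sphere} gives
$|\EE_g\psi(d^jg\Lambda)|\le p^{1-j}$. The other lattices have total
volume at most $p^{1-j}$. Since $\psi$ and $\vol$ are $G_0$-invariant, it
follows that
$$\Big|\int\psi(g'\Lambda)\psi(\Lambda)\,{\rm d}\!\vol\Big|\le2p^{1-j}
\qquad(g'\in G_0d^jG_0).$$
Let $\Psi(\Lambda)=\EE\psi(d^ru(\xi')\Lambda)$. This function is
$G_{2r}$-invariant, as $d^rG_{2r}d^{-r}\subset G_0$. If $\xi''$ is an
independent copy of $\xi'$, then $\int\Psi^2$ is the expectation of the
integral above for $g'=u(z^{-2r}(\xi'-\xi''))$. With probability at least
$1-\rho^r$ we have $\val(\xi'-\xi'')<r$, and then $g'\in G_0d^jG_0$ with
$j\ge r+1$. Thus $\int\Psi^2\le\rho^r+2p^{-r}\le3\rho^r$, and we take
$S=\{|\Psi|>2\rho^{r/4}\}$.
\end{proof}

The rest of the proof shows that the walk seldom visits such a set $S$.

\section{An entropy inequality}
From now on we put
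$$\gamma=\tfrac1{60}\ln(1/\rho),\qquad\eps=\gamma/L.$$
On average, a linear form retains at least one third of the entropy of a
random vector of $\kk^3$. It retains more unless the vector is close to
uniform or to constant.

\begin{prop}\label{prop:layer}
Let $Z$ be a random vector of $\kk^3$ whose largest atom is $M$. If
$\EE_\phi$ denotes the average over the nonzero linear forms, then
$$\EE_\phi H(\phi Z)-\tfrac13H(Z)\ge
\frac{\gamma^2(1-M)^2}{6000\,L}\,(3-H(Z)-\eps)_+.$$
\end{prop}
\begin{proof}
Let $P$ be the law of $Z$. For a basis $\phi_1,\phi_2,\phi_3$ of the dual
space, $\Pi(y)=\prod_\alpha\PP(\phi_\alpha Z=\phi_\alpha y)$ is a
probability on $\kk^3$. The left side equals $\frac13\EE D(P\|\Pi)$,
where $\EE$ is the average over all bases.

Let $U=\{y:p^3P(y)>1+\gamma\}$. For $y\in U$, write
$p^3P(y)=1+(p^3-1)b$, so that $0\le b\le M$. A given nonzero vector is
killed by a proportion $(p^2-1)/(p^3-1)$ of the nonzero forms. Hence each
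factor of $\Pi(y)$ has mean $q=(1+(p-1)b)/p$. Expanding the cube gives
$$p^3(P(y)-q^3)\ge b(1-b)\big(p^3-1-3(p-1)\big)
\ge\tfrac12(1-M)(p^3P(y)-1).$$
So $P(y)-q^3\ge\frac14\gamma(1-M)P(y)$. Using the inequality of
arithmetic and geometric means twice, we obtain at the point $y$
$$\EE(P-\Pi)_+\ge P-P^{2/3}\EE\Pi^{1/3}\ge P-P^{2/3}q
\ge\tfrac13(P-q^3)\ge\tfrac1{12}\gamma(1-M)P.$$
The divergence dominates the squared Hellinger distance:
$$L\,D(P\|\Pi)\ge\sum_y(\sqrt P-\sqrt\Pi)^2
\ge\sum_{y\in U}\frac{(P-\Pi)_+^2}{4P}.$$
By Jensen's inequality, $L\,\EE D(P\|\Pi)\ge\gamma^2(1-M)^2P(U)/576$.
Finally, $3-H(Z)=\sum_yP\log(p^3P)\le\eps+3P(U)$.
\end{proof}

The walk will give us access to four projections only. Let
$R=\Oc/z^\ell\Oc$, let $Y=(Y_1,Y_2,Y_3)$ be a random element of $R^3$, and
let $\Cc$ be a random variable with finitely many values. Put
$Y_4=-Y_1-Y_2-Y_3$ and define the \emph{gain}
\begin{equation}\label{eq:gain}
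\Gc=\frac14\sum_{\alpha=1}^4H(Y_\alpha\mid\Cc)-\frac13H(Y\mid\Cc).
\end{equation}

\begin{prop}\label{prop:ruler}
We have $\Gc\ge0$. For every nonzero linear form $\phi$ with coefficients
in $\kk$,
$$H(\phi Y\mid\Cc)-\tfrac13H(Y\mid\Cc)\le CL\,\Gc.$$
\end{prop}
\begin{proof}
For a $\kk$-subspace $\Phi$ of such forms, define the \emph{excess}
$$\ex\Phi=H((\phi Y)_{\phi\in\Phi}\mid\Cc)
-\tfrac13(\dim\Phi)H(Y\mid\Cc).$$
It vanishes in dimensions $0$ and $3$. By submodularity of the entropy,
$$\ex(\Phi+\Phi')+\ex(\Phi\cap\Phi')\le\ex\Phi+\ex\Phi'.$$
View the subspaces as points and lines of a projective plane with
coordinates $(y_1:y_2:y_3)$. The line through two distinct points has
excess at most the sum of their excesses. The same holds for the
intersection of two distinct lines.

The excesses of $(1:0:0)$, $(0:1:0)$, $(0:0:1)$, $(1:1:1)$ add up to
$4\Gc$. Any three of them have a nonnegative sum, since three of the
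$Y_\alpha$ determine $Y$. So $\Gc\ge0$, and each of the four is at most
$4\Gc$. The six lines $y_i=0$ and $y_i=y_j$ then have excess at most
$8\Gc$, and the points $(1:1:0)$, $(1:0:1)$ at most $16\Gc$. The line
through these two points meets $y_1=0$ at $o=(0:1:-1)$, whence
$\ex o\le40\Gc$.

Consider the following central projections, where the centre is written
above the arrow and the target line below it:
\begin{gather*}
(1:j:0)\xrightarrow[y_2=0]{o}(1:0:j)
\xrightarrow[y_2=y_3]{(0:1:0)}(1:j:j)
\xrightarrow[y_3=0]{o}(1:2j:0),\\
(1:j:0)\xrightarrow[y_1=y_3]{(0:0:1)}(1:j:1)
\xrightarrow[y_3=0]{o}(1:j+1:0).
\end{gather*}
Each arrow is one join followed by one intersection, so it increases the
excess by at most $48\Gc$. By the binary expansion of $j\in[0,p)$, the
points $(1:j:0)$ and $(1:0:j)$ have excess at most $CL\Gc$. The point
$(1:j:j')$ is the intersection of the line through $(1:j:0)$, $(0:0:1)$
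with the line through $(1:0:j')$, $(0:1:0)$. Every point is of this form
after a permutation of the coordinates.
\end{proof}

For $0\le e<\ell$, let $Y[e]\in\kk^3$ be the coefficient of $z^e$ in $Y$,
and let $\Fc_e=(\Cc,Y[0],\dots,Y[e-1])$. Let $M_e$ be the largest atom of
the conditional law of $Y[e]$ given $\Fc_e$. The expected number of
predictable coefficients is
\begin{equation}\label{eq:beta}
\beta=\sum_{e<\ell}\PP\big(M_e>\tfrac{1+\rho}2\big).
\end{equation}

\begin{thm}\label{thm:gain}
There is a constant $c_1\in(0,\gamma]$ such that, with $\eta=c_1/L^2$,
$$\Gc\ge\eta\,\big(3\ell-H(Y\mid\Cc)-\eps\ell-3\beta\big).$$
\end{thm}
\begin{proof}
By the chain rule,
$$H(Y\mid\Cc)=\sum_eH(Y[e]\mid\Fc_e),\qquad
H(\phi Y\mid\Cc)\ge\sum_eH(\phi Y[e]\mid\Fc_e).$$
We apply Proposition \ref{prop:layer} to each conditional law. For
$0\le\delta\le3$ we have
$$(1-M)^2(\delta-\eps)_+\ge\tfrac14(1-\rho)^2
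\big(\delta-\eps-3\cdot\mathbf{1}_{M>(1+\rho)/2}\big).$$
Taking expectations and summing over $e$ gives
$$\EE_\phi H(\phi Y\mid\Cc)-\tfrac13H(Y\mid\Cc)\ge
\frac cL\big(3\ell-H(Y\mid\Cc)-\eps\ell-3\beta\big).$$
We conclude by Proposition \ref{prop:ruler}. Since $\Gc\ge0$, the
constant $c_1$ may be decreased at will.
\end{proof}

\section{Evolution of the deficiency}
\begin{defn}
Let $\nu$ be a finitely supported probability on $X$, and $B$ a compact
open subgroup of $G$. The \emph{deficiency} of $\nu$ at resolution $B$ is
$$\Delta(\nu;B)=\sum_O\nu(O)\log\frac{\nu(O)}{\vol(O)},$$
where $O$ runs over the $B$-orbits.
\end{defn}

\begin{prop}\label{prop:def}
The deficiency has the following properties.
\begin{enumerate}
\item[(a)] $\Delta(g\nu;B)=\Delta(\nu;g^{-1}Bg)$ for $g\in G$.
\item[(b)] If $B'\subset B$, then
$0\le\Delta(\nu;B')-\Delta(\nu;B)\le\log[B:B']$.
\item[(c)] If $BB'$ is a group, then
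$\Delta(\nu;B)+\Delta(\nu;B')\le\Delta(\nu;B\cap B')+\Delta(\nu;BB')$.
\item[(d)] If $\nu=\EE\nu_\Sigma$, where $\Sigma$ takes at most $p^b$
values, then
$\Delta(\nu;B)\le\EE\Delta(\nu_\Sigma;B)\le\Delta(\nu;B)+b$.
\item[(e)] $\Delta(\nu;G_m)\le3m+1+2\int h\,{\rm d}\nu$.
\item[(f)] If $\nu(S)=1$ and $S$ is $B$-invariant, then
$\Delta(\nu;B)\ge-\log\vol(S)$.
\end{enumerate}
\end{prop}
\begin{proof}
Property (a) is the invariance of $\vol$. Let $\nu_B$ be the Haar average
of $g\nu$ over $g\in B$. Its density on an orbit $O$ is
$\nu(O)/\vol(O)$. The difference in (b) equals $D(\nu_{B'}\|\nu_B)$, and
$\nu_{B'}\le[B:B']\,\nu_B$. Averaging over $B'$ does not increase the
divergence, so $D(\nu_{B'}\|\nu_{BB'})\le D(\nu_{B\cap B'}\|\nu_B)$,
which is (c). In (d), the difference of the first two terms is the mutual
information between $\Sigma$ and the orbit. A $G_m$-orbit of height $h$
has volume at least $p^{-3m}\pi_p(h)\ge p^{-3m-2h-1}$, which gives (e).
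Property (f) is Jensen's inequality.
\end{proof}

\subsection{One step of the walk}\label{sec:step}
Let $\ell$ be even and $m\ge2\ell$. Through $v\mapsto I+z^mv$, the group
$G_m/G_{m+\ell}$ is identified with the additive group $V\cong R^3$ of
$2\times2$ matrices of trace zero over $R=\Oc/z^\ell\Oc$. In the same way
$G_{m-\ell}/G_m\cong V$. Fix $\nu$ and put
$$\delta_-=\Delta(\nu;G_{m-\ell}),\qquad\delta_0=\Delta(\nu;G_m),\qquad
\delta_+=\Delta(\nu;G_{m+\ell}).$$

We introduce local coordinates. Choose a base point in each $G_m$-orbit.
Draw a lattice with law $\nu$, and let $\Cc$ be its $G_m$-orbit. Then draw
$v$ uniformly among the elements of $V$ that carry the $G_{m+\ell}$-orbit
of the base point of $\Cc$ to that of the lattice. If
$G_{m+\ell}\subset B\subset G_m$ and $W$ is the image of $B$ in $V$, then
\begin{equation}\label{eq:local}
\Delta(\nu;B)-\delta_0=\log|V/W|-H(v\bmod W\mid\Cc).
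\end{equation}
Indeed, let $W'\subset V$ be the stabilizer of a $G_{m+\ell}$-orbit in
$\Cc$. The $B$-orbits in $\Cc$ have equal volumes and correspond to the
cosets of $W+W'$. The conditional law of $v$ is $W'$-invariant. So
passing from $W+W'$ to $W$ adds the same amount to both terms on the
right.

Let $\sigma_1,\dots,\sigma_4$ be distinct polynomials in $z$ of degree
$<s$. The upper right entry of $u(\sigma)vu(-\sigma)$ is
$$\pr_\sigma(v)=v_{12}-2\sigma v_{11}-\sigma^2v_{21}.$$
Let $w_\alpha$ be $(-1)^\alpha$ times the Vandermonde determinant of the
three polynomials other than $\sigma_\alpha$. Then $\val w_\alpha\le3s$
and $\sum_\alpha w_\alpha\pr_{\sigma_\alpha}=0$. We set
$$Y_\alpha=w_\alpha\pr_{\sigma_\alpha}(v),\qquad Y=(Y_1,Y_2,Y_3).$$
The map $v\mapsto Y$ has determinant $\pm2w_1w_2w_3w_4$, so its kernel
has at most $p^{12s}$ elements. By \eqref{eq:local} with $W=0$,
\begin{equation}\label{eq:Y}
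\delta_+-\delta_0\le3\ell-H(Y\mid\Cc)\le\delta_+-\delta_0+12s.
\end{equation}

\begin{prop}\label{prop:slice}
If $\Gc$ is the gain \eqref{eq:gain} of this vector $Y$, then
$$\frac14\sum_{\alpha=1}^4\Delta(d^{\ell/2}u(\sigma_\alpha)\nu;G_m)
\le\frac{\delta_-+\delta_0+\delta_+}3+5s-\Gc.$$
\end{prop}
\begin{proof}
The group $B=d^{-\ell/2}G_md^{\ell/2}$ consists of the $g\in G$ with
diagonal entries in $1+z^m\Oc$, with $g_{12}\in z^{m+\ell}\Oc$ and with
$g_{21}\in z^{m-\ell}\Oc$. Let
$B_\alpha=u(-\sigma_\alpha)Bu(\sigma_\alpha)$. It lies between
$G_{m+\ell}$ and $G_{m-\ell}$. By (a) and (c), the term of index $\alpha$
is
\begin{equation}\label{eq:split}
\Delta(\nu;B_\alpha)\le\Delta(\nu;B_\alpha G_m)
+\big(\Delta(\nu;B_\alpha\cap G_m)-\delta_0\big).
\end{equation}

For a subgroup $W$ of $G_{m-\ell}/G_m$, let $f(W)$ be the deficiency of
$\nu$ for the preimage of $W$. The image $N_\alpha$ of $B_\alpha$ in this
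quotient is the $R$-module generated by the vector
$(v_{21},v_{11},v_{12})=(1,-\sigma_\alpha,-\sigma_\alpha^2)$. Thus
$N_1+N_2+N_3$ has index at most $p^{3s}$. Using (c) twice, together with
(b), we get
$$f(N_1)+f(N_2)+f(N_3)\le2f(0)+f(N_1+N_2+N_3)\le2\delta_0+\delta_-+3s.$$
The same holds for the other triples. So the first term on the right of
\eqref{eq:split} has average at most
$\frac23\delta_0+\frac13\delta_-+s$.

The image of $B_\alpha\cap G_m$ in $G_m/G_{m+\ell}$ is the kernel of the
surjection $\pr_{\sigma_\alpha}:V\to R$. By \eqref{eq:local}, the second
term is
$$\ell-H(\pr_{\sigma_\alpha}(v)\mid\Cc)\le\ell-H(Y_\alpha\mid\Cc).$$
Its average is at most $\ell-\frac13H(Y\mid\Cc)-\Gc$, which by
\eqref{eq:Y} is at most $\frac13(\delta_+-\delta_0)+4s-\Gc$.
\end{proof}

\subsection{Blocks of digits}\label{sec:blocks}
We return to $\Lambda$ and $\xi$ as in Theorem \ref{thm:walk}. Let
$s,\ell,J,n_0$ be positive integers such that
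\begin{equation}\label{eq:param}
\ell\text{ is even},\qquad\ell\rho^{s/2}\le s\le\ell,\qquad
J\ell\le2n_0-2.
\end{equation}
Put $n_j=n_0-j\ell/2$. For $1\le j\le J$, \emph{block} $j$ consists of
the digits $a_i$ with $2n_j\le i<2n_j+\ell$, so that the blocks are
numbered backwards. The first $s$ digits of a block form its \emph{head},
and the others its \emph{tail}.

For $0\le j\le J$, let $\xi_j$ be obtained from $\sum_{i<2n_0}a_iz^i$ by
deleting the heads of blocks $1,\dots,j$, and let
$$\Lambda_j=d^{n_j}u(\xi_j)\Lambda.$$
Thus $\Lambda_j$ already contains the tails of all later blocks. If
$\sigma=\sum_{e<s}a_{2n_j+e}z^e$ is the head of block $j$, then
\begin{equation}\label{eq:step}
\Lambda_{j-1}=d^{\ell/2}u(\sigma)\Lambda_j.
\end{equation}

Let $\mathcal{E}$ be an event depending on $a_2,\dots,a_{2n_0-1}$, with
$\PP(\mathcal{E})\ge\rho^{s/2}$. Let $Q=\PP(\cdot\mid\mathcal{E})$, so
that $Q\le\rho^{-s/2}\PP$. For $i\ge1$, we denote by $\Delta_j(i)$ the
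deficiency at resolution $G_{i\ell}$ of the law of $\Lambda_j$ under $Q$.

\begin{thm}\label{thm:block}
There is a constant $C_0\ge1$ such that
\begin{equation}\label{eq:trivial}
\Delta_j(i)\le3i\ell+C_0s\qquad(0\le j\le J,\ i\ge1)
\end{equation}
and, for $1\le j\le J$ and $i\ge2$,
\begin{multline}\label{eq:drift}
\Delta_{j-1}(i)\le\tfrac13\Delta_j(i-1)+(\tfrac13+\eta')\Delta_j(i)
+(\tfrac13-\eta')\Delta_j(i+1)\\+\eta\eps\ell+C_0s,
\end{multline}
where $\eta'=\eta$ if $i<j$, and $\eta'=0$ otherwise.
\end{thm}
\begin{proof}
Since $\xi_j\equiv\xi\bmod z^{2n_j}$, the lattices $\Lambda_j$ and
$d^{n_j}u(\xi)\Lambda$ have the same height. By Proposition
\ref{prop:tail}, its mean under $Q$ is at most
$$s+\rho^{-s/2}\sum_{k>s}\rho^{2k-2}/(1-\rho)\le s+C.$$
Now \eqref{eq:trivial} follows from (e). To prove \eqref{eq:drift}, put
$m=i\ell$.

\emph{Four copies of the head.} Let $\sigma$ be the head of block $j$,
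and let $\omega$ be the list of the other digits of index $<2n_0$. The
lattice $\Lambda_j$ is a function of $\omega$. Draw $\omega$ under $Q$,
and then draw $\sigma_1,\dots,\sigma_4$ independently with law
$Q(\sigma\in\cdot\mid\omega)$. Let $\Sigma=(\sigma_1,\dots,\sigma_4)$,
which takes at most $p^{4s}$ values. Two given copies coincide with
probability at most
$$\sum_\omega\max_\sigma Q(\omega,\sigma)\le\rho^{-s/2}\rho^s
=\rho^{s/2}.$$
Let $\nu_\Sigma$ be the conditional law of $\Lambda_j$ given $\Sigma$.
Each pair $(\omega,\sigma_\alpha)$ has law $Q$. So \eqref{eq:step} and
(d) give
\begin{equation}\label{eq:mix}
\Delta_{j-1}(i)\le\EE\,\frac14\sum_{\alpha=1}^4
\Delta(d^{\ell/2}u(\sigma_\alpha)\nu_\Sigma;G_m).
\end{equation}
We use the notation of \S\ref{sec:step} for $\nu=\nu_\Sigma$. The
quantities $\delta_-,\delta_0,\delta_+$ are now functions of $\Sigma$. So
is the number $\beta$ of \eqref{eq:beta}, which we set equal to $0$ when
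the $\sigma_\alpha$ are not distinct.

\emph{Few coefficients are predictable.} Suppose that $i<j$. We claim
that
\begin{equation}\label{eq:few}
\EE\beta\le CLs.
\end{equation}
Let $\zeta=\sum_{s\le e<\ell}\zeta_ez^e$, with $\zeta_e=a_{2n_j+m+e}$, be
the tail of block $j-i$. Let $\omega'$ be the rest of $\omega$. Then
$\Lambda_j=u(z^m\zeta)\Lambda'$, where $\Lambda'$ depends only on
$\omega'$. In particular $\Cc$ is a function of $\omega'$. We may realize
the local coordinate of $\Lambda_j$ as
$v=v'+\left(\begin{smallmatrix}0&\zeta\\0&0\end{smallmatrix}\right)$,
where the coordinate $v'$ of $\Lambda'$ is drawn independently of
$(\zeta,\Sigma)$ given $\omega'$. For distinct $\sigma_\alpha$ we get
$$Y=Y'+\zeta\,(w_1,w_2,w_3),$$
where $Y'$ depends only on $(\Sigma,v')$. Let $k\le3s$ be the valuation
of $(w_1,w_2,w_3)$, and let $\bar w\in\kk^3\setminus0$ be its coefficient
of $z^k$. For $s\le e<\ell-k$, the data
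$(\Sigma,\omega',v',\zeta_s,\dots,\zeta_{e-1})$ determine both
$\Fc_{e+k}$ and $Y[e+k]-\zeta_e\bar w$.

Let $\kappa_e$ be the total variation distance between the conditional
law of $\zeta_e$ given $(\Sigma,\omega',\zeta_s,\dots,\zeta_{e-1})$ and
its law under $\PP$. The latter is balanced, and the largest atom is a
convex function of the law. Hence
$$M_{e+k}\le\rho+\EE(\kappa_e\mid\Sigma,\Fc_{e+k}).$$
This covers all coefficients of $Y$ but at most $s+k\le4s$. By the
inequalities of Markov and Jensen,
$$\EE\beta\le4s+\frac4{(1-\rho)^2}\sum_e\EE\kappa_e^2.$$
The divergence of the conditional law of $\omega$ given $\Sigma$ from its
law under $\PP$ has mean at most $H(\Sigma)+\log\rho^{-s/2}\le5s$. As
$\PP$ is a product measure, the chain rule and Pinsker's inequality give
$\frac2L\sum_e\EE\kappa_e^2\le5s$. This proves \eqref{eq:few}.

\emph{End of the proof.} Put
$\bar\delta=\frac13\delta_-+(\frac13+\eta')\delta_0
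+(\frac13-\eta')\delta_+$. This is a convex combination, because
$\eta\le\eps<1/3$. Suppose first that the $\sigma_\alpha$ are distinct.
We always have $\Gc\ge0$. By Theorem \ref{thm:gain} and \eqref{eq:Y},
$$\Gc\ge\eta'(\delta_+-\delta_0-\eps\ell-3\beta).$$
By Proposition \ref{prop:slice}, the average over $\alpha$ in
\eqref{eq:mix} is then at most
$\bar\delta+5s+\eta\eps\ell+3\eta'\beta$.

The $\sigma_\alpha$ fail to be distinct with probability at most
$6\rho^{s/2}$. In that case the average is at most
$\delta_+\le\bar\delta+6\ell$, by (a) and (b). Therefore
$$\Delta_{j-1}(i)\le\EE\bar\delta+5s+\eta\eps\ell+3\eta'\EE\beta
+36\ell\rho^{s/2}.$$
The last two terms are at most $Cs$, by \eqref{eq:few}, by $\eta L\le1$
and by \eqref{eq:param}. Finally, by (d), the means of
$\delta_-,\delta_0,\delta_+$ exceed $\Delta_j(i-1)$, $\Delta_j(i)$,
$\Delta_j(i+1)$ by at most $4s$.
\end{proof}

\section{Equidistribution of the height}\label{sec:end}
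Inequality \eqref{eq:drift} compares the deficiency with a random walk on
the scales $i$. This walk drifts towards the coarsest scale, where
\eqref{eq:trivial} is a good bound.

\begin{proof}[Proof of Theorem \ref{thm:walk}]
\emph{Parameters.} For an integer $s$ to be chosen, put
$$i_0=\lceil1/\eps\rceil,\qquad
J=\lceil16\eta^{-2}\ln(16/\eta)\rceil,\qquad
\ell=2s\lceil C_0/(\eta\eps)\rceil,$$
and $r=i_0\ell/2$, $n_0=n-r$. We have $\ell\le CL^3s$ and
$(i_0+J)\ell\le C_1L^8s$. We take $s=\lfloor n/(C_1L^8)\rfloor$. If
$n\ge CL^9$ with $C$ large enough, then $s$ exceeds a large multiple of
$L$, and \eqref{eq:param} holds.

Let $\xi'=\sum_{0\le i<2r}a_{2n_0+i}z^i$. It is independent of
$\Lambda_0$, and $d^ru(\xi')\Lambda_0$ has the same height as
$d^nu(\xi)\Lambda$. Let $S$ be given by Corollary \ref{cor:exceptional}.
We shall prove that
\begin{equation}\label{eq:goal}
\PP(\Lambda_0\in S)<\rho^{s/2}.
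\end{equation}
The error in the theorem is then at most
$2\rho^{r/4}+\rho^{s/2}\le3\rho^{s/4}$, as required.

Suppose that \eqref{eq:goal} fails, and apply \S\ref{sec:blocks} to
$\mathcal{E}=\{\Lambda_0\in S\}$. By (f) and the choice of $\gamma$,
\begin{equation}\label{eq:lower}
\Delta_0(i_0)\ge\frac r2\log(1/\rho)=15\,\eps i_0\ell.
\end{equation}

\emph{The walk on the scales.} Define a Markov chain by $I_0=i_0$ and the
following rule. If $I_{j-1}=i\ge2$, then $I_j$ equals $i-1$, $i$ or
$i+1$, with the three coefficients of \eqref{eq:drift} as probabilities.
We stop it at the first time $\tau$ at which $I_\tau=1$ or $\tau=J$.
Since $C_0s\le\eta\eps\ell\le\ell$, the error term in \eqref{eq:drift} is
at most $2\eta\eps\ell$, and \eqref{eq:trivial} gives
$\Delta_j(i)\le4i\ell$. Iterating \eqref{eq:drift}, we obtain
\begin{equation}\label{eq:stop}
\Delta_0(i_0)\le4\ell\,\EE I_\tau+2\eta\eps\ell\,\EE\tau.
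\end{equation}

Consider $W_j=I_j+\eta(I_j-j+1)_+$. Up to time $\tau$, its increments
have modulus at most $2$ and conditional mean at most $-\eta$. Indeed, if
$I_{j-1}<j$, the first term has mean increment $-\eta$ and the second
cannot increase. If $I_{j-1}\ge j$, the first term has mean increment
$0$. In that case $I_j-j+1\ge0$, so the second has mean increment
$-\eta$. As $W_\tau\ge0$, optional stopping gives
$$\eta\,\EE\tau\le W_0\le2i_0.$$

Next, $\exp y\le1+y+y^2$ for $|y|\le1$. Hence each step multiplies the
conditional mean of $\exp(\eta W_j/8)$ by at most $1-\eta^2/16$. We also
have $\eta W_0/8\le\eta i_0/4\le1/2$ and
$I_J\le(8/\eta)\exp(\eta W_J/8)$. It follows that
$$\EE(I_\tau\mathbf{1}_{\tau=J})\le\frac{16}\eta\exp(-\eta^2J/16)\le1.$$
Thus $\EE I_\tau\le2$, and \eqref{eq:stop} gives
$$\Delta_0(i_0)\le8\ell+4\eps i_0\ell\le12\,\eps i_0\ell.$$
This contradicts \eqref{eq:lower}, and \eqref{eq:goal} is proved.
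\end{proof}

\section{Conclusion}
For independent balanced diagonals and odd primes $p\le\exp(cn^{1/9})$,
the degrees of the syzygy generators of a Toeplitz matrix modulo $p$ have
asymptotically the same law as for uniform diagonals. For a fixed
non-constant law on a finitely generated subring of $\mathbb{C}$, the
basis of two syzygies of degree $n$ used in \cite{KMS} therefore exists
outside an event of probability $O(\exp(-cn^{1/9}))$.

We do not claim that the exponent $1/9$ is sharp. The event that all the
diagonals are equal gives a lower bound $\exp(-Cn)$. We expect an
exponential upper bound, but we have not proved one. Our argument also
leaves out the prime $2$, as well as block and multilevel Toeplitz
matrices.

\end{document}
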